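# Balance by Averaging: A Short Proof of the Balancedness Bound for Active Data Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning can reduce the cost of training a data filter, but a rare class is easily missed by the queries. Zhang et al. (2024) address this by querying near the risk-minimizing threshold, and their main theorem bounds the class imbalance of such queries. This paper gives a short, self-contained proof from two inequalities. One compares the optimal threshold with a single competitor, and the other averages the smoothness condition over pairs of snippets. The resulting bound is stronger than the original, needs fewer assumptions and allows tied scores. It implies the original inequality on every instance where that inequality is true. The exception is a smoothness constant in $[3/4,1)$, where we show that the printed inequality is always undefined or false. We also correct a missing square root in one of its stated consequences.

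## 1 Introduction

Filtering a web-scale corpus is often an imbalanced classification problem, since few text snippets concern any given topic. When labels are expensive, it matters that both classes appear among the snippets sent for annotation. The SIEVE system of Zhang et al. (2024) ranks snippets by a classifier's score and queries an interval around the threshold of least risk. Its main theoretical result, "Balancedness of Labeled Snippets" (their Theorem 4.4), is a lower bound on the minority-to-majority ratio in this interval.

The existing proof estimates the expected number of minority snippets directly. It locates a point where the class probability crosses $1/2$ and builds linear envelopes on both sides. It then sums four arithmetic progressions, inverts two quadratic inequalities and treats short intervals separately. To our knowledge, no other proof has appeared.

In this paper, we show that no estimate of the minority mass is needed. If the ratio is below one, the majority class makes up over half of the interval, so it suffices to know how many snippets the interval contains. One average of the smoothness condition bounds that number and yields both terms of the theorem. Section 2 describes the setting, Section 3 states the result, and Appendix A contains the whole proof, which uses no outside results.

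## 2 Active Learning Around a Threshold

In this section, we recall the setting of Zhang et al. (2024). Their theorem is a deterministic statement about one classifier and one interval, so the procedure that selects the interval plays no role.

**Scores and Risk.** Each of the snippets $x_1,\dots,x_N$ has a sigmoid score $f(x_j)\in(0,1)$ and a probability $\eta_j\in[0,1]$ of belonging to class $0$. Scores may be tied. A threshold $s$ predicts class $0$ on scores at most $s$ and class $1$ on the rest, so its risk is

$$
R(s)=\frac1N\Big(\sum_{j:\,f(x_j)\le s}(1-\eta_j)+\sum_{j:\,f(x_j)>s}\eta_j\Big).
$$

A *True Risk Minimizer (TRM) threshold* $s^\star$ is any minimizer of $R$ over the candidates $\{0,f(x_1),\dots,f(x_N)\}$.

**Imbalance of the Queries.** Suppose we query uniformly among the snippets with scores in $[\underline\mu,\bar\mu]$. The expected numbers of class $0$ and class $1$ labels then have ratio

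$$
\lambda=\lambda(\underline\mu,\bar\mu)=\frac{\sum_{j:\,f(x_j)\in[\underline\mu,\bar\mu]}\eta_j}{\sum_{j:\,f(x_j)\in[\underline\mu,\bar\mu]}(1-\eta_j)}.
$$

Class $0$ is the minority in the intended application, so we seek a lower bound on $\lambda$.

## 3 Theoretical Analysis

We first recall two definitions from Zhang et al. (2024). We then state our bound and compare it with theirs.

**Definition 3.1 (Score Re-Ordering).** Fix a permutation $\pi$ that lists the snippets in nondecreasing order of score.

**Definition 3.2 (Discrete Smoothness).** The smoothness constant is $L=\max_{1\le j<N}|\eta_{\pi(j+1)}-\eta_{\pi(j)}|$.

**Theorem 3.3 (Balancedness).** *Let $s^\star\in[\underline\mu,\bar\mu]$, and suppose that $\gamma_0=R(\underline\mu)-R(s^\star)$ and $\gamma_1=R(\bar\mu)-R(s^\star)$ are positive. Write $\underline\gamma=\min(\gamma_0,\gamma_1)$ and $\bar\gamma=\max(\gamma_0,\gamma_1)$. Then, for every value of $L$,*

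$$
\lambda\ \ge\ 1-\min\Big(\frac{N\gamma_1+LN}{1.5},\ \ \sqrt L\cdot\frac{N\gamma_1}{\sqrt{N\underline\gamma}}\Big).\tag{1}
$$

*In particular, whenever $1.5-2L>0$, the bound of Zhang et al. (2024) holds:*

$$
\lambda\ \ge\ 1-\min\Big(\frac{N\bar\gamma+LN}{1.5-2L},\ \ \sqrt L\cdot\frac{N\bar\gamma+LN+1}{(1-L)\sqrt{N\underline\gamma}}\Big).\tag{2}
$$

*Moreover:*

*(a) The lower bound $1-\frac{N\bar\gamma+LN}{1.5-2L}$ tends to $1$ as $\bar\gamma,L\to0$ with $N$ fixed.*

*(b) If $L<1$ and $\underline\gamma\ge c/N$ with $c>0$, then $\lambda\ge1-\sqrt L\cdot\frac{N\bar\gamma+LN+1}{\sqrt c\,(1-L)}$. This bound tends to $1$ as $L\to0$ with $c$ fixed and $N\bar\gamma+LN$ bounded.*

*Proof sketch.* Let the interval contain $n$ snippets, with $n_0$ of them in $(\underline\mu,s^\star]$ and $n_1$ in $(s^\star,\bar\mu]$. The two inequalities are

$$
1-\lambda\le\frac{2N\gamma_1}{n}
\qquad\text{and}\qquad
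\frac{N\gamma_0}{n_0}+\frac{N\gamma_1}{n_1}\le Ln .
$$

The first holds because a threshold just below the interval cannot beat $s^\star$. The second is the smoothness condition, averaged over pairs of snippets on opposite sides of $s^\star$. Eliminating the three counts gives (1). Appendix A supplies the details.

**Comparison with the Original Statement.** Zhang et al. (2024) also assume that class $0$ is the minority, that $s^\star\ne0$ and that $\bar\gamma<1$. We need none of these assumptions. Their printed statement requires two corrections, both justified in Appendix B.

1. They state (2) for all $L<1$. It is undefined at $L=3/4$ and false on *every* instance with $3/4<L<1$. Our condition $1.5-2L>0$ therefore omits no true case, and (1) remains valid in the omitted range.
2. They state (b) with $c$ in place of $\sqrt c$. That version follows from ours when $c\le1$, which can always be arranged by decreasing $c$. For larger $c$ it can fail.

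**A Bound from One Endpoint.** The second inequality of the sketch gives $N\gamma_1\le Ln^2$. Substituting this into the first gives

$$
\lambda\ \ge\ 1-2\sqrt{LN\gamma_1}.\tag{3}
$$

Thus, when $L=O(1/N)$, a small risk gap at the upper endpoint guarantees a nearly equal share of minority labels or better, uniformly in $N$. The constant $2$ is optimal (Appendix B).

## 4 Related Work

**Active Learning under Imbalance.** Ertekin et al. (2007) observed that querying near a decision boundary produces more balanced labels. Zhang et al. (2022) proved balancedness guarantees for the bisection-based method GALAXY, for separable data and for random label corruption. Nuggehalli et al. (2023) reduced the search for the best separating threshold to one-dimensional agnostic active learning. More recently, Fu and Ning (2026) analyzed sampling near the Bayes boundary in imbalanced logistic regression, with a focus on parameter estimation.

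The closest work is Zhang et al. (2024). We take from it the model, the target inequality and the expression of risk gaps as sums of $1-2\eta_j$. The idea that a risk gap $\gamma$ forces the interval to contain at least on the order of $\sqrt{N\gamma/L}$ snippets is also theirs. Our proof differs in using global optimality at the lower endpoint, in dividing by the majority mass without estimating the minority mass, and in treating both sides of $s^\star$ with one average. It thereby avoids an unjustified step in their Appendix D, where the negative term $-(\alpha_0^2+\alpha_1^2)L$ is dropped from a lower bound on the minority mass.

**Elementary Tools.** Writing excess risk in terms of $1-2\eta$ is classical (Devroye et al., 1996, Chapter 2). Averaging a Lipschitz condition is also a standard device, familiar from the inequality of Ostrowski (1938). We apply it to two adjacent blocks of indices.

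## 5 Conclusion, Limitations and Future Work

We derived the balancedness theorem, in a stronger form, from one use of optimality and one use of smoothness. Like the original, our result concerns expected label counts within a fixed interval containing the TRM threshold. It also depends on the largest jump $L$, which a single atypical snippet can make large. The proof uses smoothness only to compare two block averages, so future work could seek weaker conditions under which that comparison holds with high probability.

## Appendix A: Analysis Proof

*Proof of Theorem 3.3.* Relabel the snippets so that $\pi$ is the identity, and put $d_j=1-2\eta_j$. By the definition of $R$,

$$
N\big(R(t)-R(s)\big)=\sum_{j:\,s<f(x_j)\le t}d_j\qquad\text{for } s\le t.\tag{4}
$$

Let $I,I_0,I_1$ be the sets of indices with scores in $[\underline\mu,\bar\mu]$, $(\underline\mu,s^\star]$ and $(s^\star,\bar\mu]$, and let $n,n_0,n_1$ be their sizes. By (4), the $d_j$ sum to $-N\gamma_0$ on $I_0$ and to $N\gamma_1$ on $I_1$. Both sets are therefore nonempty, so $2\le n_0+n_1\le n\le N$. Also, some $j\in I_1$ has $1-\eta_j>1/2$, so $\lambda$ is well defined. We may assume $\lambda<1$, since otherwise (1) is immediate.

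**Optimality.** Let $s$ be the largest score strictly below $\underline\mu$, or $0$ if there is none. Since scores are positive, $I=\{j:s<f(x_j)\le\bar\mu\}$. Since $s$ is a candidate threshold, $R(s)\ge R(s^\star)$. Finally, $\lambda<1$ means that $\sum_{j\in I}(1-\eta_j)>n/2$. Hence

$$
1-\lambda=\frac{\sum_{j\in I}d_j}{\sum_{j\in I}(1-\eta_j)}=\frac{N\big(R(\bar\mu)-R(s)\big)}{\sum_{j\in I}(1-\eta_j)}\le\frac{2N\gamma_1}{n}.\tag{5}
$$

**Smoothness.** For $i\in I_0$ and $j\in I_1$, we have $d_j-d_i\le2L(j-i)$. The sets $I_0$ and $I_1$ are adjacent blocks of consecutive integers, so their midpoints are $(n_0+n_1)/2$ apart. Averaging over all pairs $(i,j)\in I_0\times I_1$ gives

$$
\frac{N\gamma_0}{n_0}+\frac{N\gamma_1}{n_1}\le L(n_0+n_1)\le Ln.\tag{6}
$$

**Combining the Two.** We have $2N\gamma_1/n\le N\gamma_1$ because $n\ge2$, and $N\gamma_1/n\le N\gamma_1/n_1\le LN$ by (6). Adding these and using (5),

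$$
1.5\,(1-\lambda)\le\frac{3N\gamma_1}{n}\le N\gamma_1+LN.
$$

Next, $\frac1{n_0}+\frac1{n_1}\ge\frac4{n_0+n_1}\ge\frac4n$, so (6) gives $4N\underline\gamma\le Ln^2$. By (5) again,

$$
1-\lambda\le N\gamma_1\cdot\frac2n\le N\gamma_1\sqrt{\frac{L}{N\underline\gamma}}.
$$

This proves (1). Enlarging the numerators and decreasing the denominators, which remain positive, gives (2) and the inequality in (b). The limits in (a) and (b) follow directly from the formulas. $\blacksquare$

## Appendix B: Corrections and Sharpness

This appendix supports the comparisons in Section 3. It is not used in the proof above.

**The Range $3/4<L<1$.** Here the first term of the minimum in (2) is negative, and the right side of (2) equals

$$
1+\frac{N(\bar\gamma+L)}{2L-1.5}>1+2N,
$$

because $L>2(2L-1.5)$. However, the numerator of $\lambda$ is at most $N$, and its denominator exceeds $1/2$ by Appendix A. Thus $\lambda<2N$, and (2) always fails.

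Such instances exist under all of the original assumptions. Take four increasing scores with $\eta=(0.5,\,0.9,\,0.1,\,0)$ and the interval $[f(x_1),f(x_3)]$. Class $0$ is the minority, $s^\star=f(x_2)$, $L=0.8$ and $\gamma_0=\gamma_1=0.2$. We have $\lambda=1$, while (2) would assert $\lambda\ge41$.

**Linear Probabilities.** Take integers $1\le a<b$ and a number $0<L\le1/(2b)$. Give $N=a+b$ snippets strictly increasing scores and probabilities $\eta_j=\frac12-L(j-a-\frac12)$. Class $0$ is the minority and $s^\star=f(x_a)$. For the interval $[0,1]$, summing $d_j=L(2(j-a)-1)$ gives

$$
N\gamma_0=La^2,\qquad N\gamma_1=Lb^2,\qquad \lambda=\frac{1-L(b-a)}{1+L(b-a)}.
$$

In particular, (6) holds with equality. Two choices of parameters give the remaining claims.

- With $a=100$, $b=200$ and $L=1/400$, we have $\lambda=0.6$ and may take $c=25$. Part (b) with $c$ in place of $\sqrt c$ would assert $\lambda>0.79$.
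- With $a=1$, $L=b^{-2}$ and $b\to\infty$, we have $(1-\lambda)/\sqrt{LN\gamma_1}\to2$. The constant in (3) therefore cannot be decreased.

**Convergence of the Ratio Itself.** The limits in (a) and (b) concern lower bounds, as does the original argument. To obtain $\lambda\to1$, write $\lambda=(1-m)/(1+m)$, where $m$ is the mean of the $d_j$ over $I$. In (a), the $d_j$ take both signs, so $|m|\le2LN\to0$. In (b), suppose that at most one snippet has score $\underline\mu$, as happens when scores are distinct. Then $|m|\le(N\bar\gamma+1)/n\to0$, because $n\ge2\sqrt{c/L}$.
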